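# Sharp iteration counts for multi-row greedy Kaczmarz methods in random band-limited sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kaczmarz methods on a standard test problem, the recovery of a trigonometric polynomial with $n$ coefficients from $m\sim\alpha n$ random samples, where $\alpha>1$. Each iteration draws $s$ rows by simple random sampling and projects onto the $d$ of them with the largest residuals. If $d=o(\log n)$ or $s=o(m)$, we prove that halving the error takes $n/d+(m/s)n^{2/\theta}$ iterations, up to a factor $n^{o(1)}$, with an explicit $\theta=\theta(\alpha)$. No other way of choosing $d$ rows from the sample does better. It follows that greedy selection beats norm sampling and two-row volume sampling by a power of $n$, and that it has a phase transition. For $\alpha>\pi/(4-\pi)$ it needs $O(n)$ iterations, while below this value every one-row or two-row method needs $n^{1+c}$. Blocks of order $\log n$ rows are necessary and sufficient to remove the transition.

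## 1. Introduction

We are concerned with row-action methods for a consistent linear system
$$A\mathbf x=\mathbf b,\qquad A\in\mathbb C^{m\times n},\tag{1.1}$$
with rows $\mathbf a_j$ and solution $\mathbf x_\star$. A Kaczmarz iteration projects the current point onto the solution set of a few equations.

The randomized Kaczmarz (RK) method of Strohmer and Vershynin [2] samples one row according to its squared norm. The greedy randomized (GRK) method [3] and the maximal residual, or semi-randomized (SRK), method use the residual instead. The sampling Kaczmarz–Motzkin method [4], called SRKS in [5], looks for the largest residual in a simple random sample. Two-row projections were studied in [6], and in [7] under the name GTRK. Li, Xiao and Zhang [1] combined these ideas. They proposed sampling pairs by their squared area (TRK, TRKS), which is volume sampling of order two [10], and choosing pairs greedily (TGRK, TSRK, TSRKS).

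Their work raises three questions. How much is gained by greedy selection? How small can the sample be? How many rows should be used at once?

The general bounds do not settle these questions. The bound for GRK in [3] is close to that for RK. Finer bounds [8, 9] depend on the shape of the residual, and the gain computed in [9] for Gaussian matrices is logarithmic. The sampling analysis in [1] assumes that sample averages of the residual are close to full averages, which fails when the residual is localized.

We answer all three questions for the first test problem of [1], which goes back to [2]. It is the recovery of a band-limited signal from random samples. This problem is well conditioned when $m$ is a large multiple of $n\log n$ [11, 12, 13]. The experiments in [1], however, keep $m/n$ essentially fixed. In that regime, simulations suggest a power law for the small eigenvalues [14], and the square case is known to be severely ill conditioned [15].

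Let $m/n\to\alpha>1$, and define $\theta=\theta(\alpha)>0$ by
$$\alpha\,h(\theta)=1,\qquad h(\theta)=\frac4\pi\int_0^1\frac{y^\theta}{1+y^2}\,dy=\frac2\pi\int_0^\infty\frac{e^{-\theta\sigma}}{\cosh\sigma}\,d\sigma .\tag{1.2}$$
The function $\theta(\alpha)$ is continuous and increasing, and it equals $2$ at
$$\alpha_c=\frac{\pi}{4-\pi}\approx3.66 .$$
Suppose that $d$ rows are chosen from a simple random sample of $s$ rows, with $d=o(\log n)$ or $s=o(m)$. Our main result, Theorems 3.4 and 3.7, is that the best possible number of iterations for halving the error is
$$n^{o(1)}\Big(\frac nd+\frac ms\,n^{2/\theta}\Big),\tag{1.3}$$
and that choosing the largest residuals attains it. The lower bound holds even for rules that know $\mathbf x_\star$. Theorem 3.8 then gives the exponent of each of the methods RK, GTRK, GRK, SRK, SRKS and of the five methods of [1]. Theorem 3.9 shows that (1.3) ceases to hold when blocks of $C\log n$ neighbouring rows are allowed.

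The second term of (1.3) comes from rare stretches of length about $\log n$ that contain too few samples. A greedy rule can concentrate on these stretches, so its speed is not determined by the smallest singular value alone. For the upper bound we prove a pointwise sampling inequality and control the moments of its constant. For the lower bound we construct an error vector that is almost orthogonal to every locally sparse block.

Green functions are a classical tool for functions of exponential type [18], and logarithmic potentials for polynomials bounded on discrete sets [16]. See [17] for the conditioning of Fourier matrices with deterministic nodes. The idea that rare regions produce slow modes is familiar from Lifshitz tails.

Section 2 describes the problem and the methods. Section 3 contains the theorems and their proofs. Section 4 compares them with the experiments in [1], and Section 5 concludes.

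## 2. Preliminaries

Let $n=2r+1$. Let $t_1<\dots<t_m$ be ordered independent uniform points of $[0,1)$, extended periodically. As in [1, 2], set
$$A_{jq}=\sqrt{w_j}\,e^{2\pi iqt_j}\quad(|q|\le r),\qquad w_j=(t_{j+1}-t_{j-1})/2 .$$
The abbreviation *w.h.p.* means with probability tending to one over the $t_j$. In statements about an algorithm, the $t_j$ are fixed and $\mathbb E,\mathbb P$ refer to the algorithm. Constants $c,C>0$ do not depend on $n$.

We call $\xi_j=nt_j\in\mathbb R/n\mathbb Z$ the *nodes*, and write $|z|_n=\operatorname{dist}(z,n\mathbb Z)$. To $\mathbf e\in\mathbb C^n$ we associate $p_{\mathbf e}(z)=n^{-1/2}\sum_q\mathbf e_qe^{2\pi iqz/n}$. Then
$$\|\mathbf e\|^2=\int_0^n|p_{\mathbf e}|^2=\sum_{l=1}^n|p_{\mathbf e}(l)|^2,\qquad |p_{\mathbf e}(z)|\le e^{\pi|\operatorname{Im}z|}\|\mathbf e\|,\qquad \frac{|\mathbf a_j\mathbf e|}{\|\mathbf a_j\|}=|p_{\mathbf e}(\xi_j)|.\tag{2.1}$$

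Let $P_S$ be the orthogonal projector onto the span of the $\mathbf a_j^*$, $j\in S$. If iteration $k$ uses the rows $S_k$, the error $\mathbf e_k=\mathbf x_k-\mathbf x_\star$ satisfies
$$\mathbf e_{k+1}=(I-P_{S_k})\mathbf e_k,\qquad\|\mathbf e_{k+1}\|^2=\|\mathbf e_k\|^2-\|P_{S_k}\mathbf e_k\|^2.\tag{2.2}$$

**Algorithm 2.1** (largest residuals in a sample). Given $1\le d\le s\le m$ and $\mathbf x_0$, repeat for $k=0,1,\dots$:

1. Draw a fresh simple random sample $\Gamma_k$ of $s$ rows.
2. Let $S_k\subset\Gamma_k$ consist of the $d$ rows with the largest normalized residuals $|\mathbf b_j-\mathbf a_j\mathbf x_k|/\|\mathbf a_j\|$, breaking ties by index.
3. Project $\mathbf x_k$ onto the solution set of the equations in $S_k$.

The cases $d=1,2$ are SRKS and TSRKS. With $s=m$ they are SRK and TSRK.

A *$(d,s)$-method* replaces step 2 by an arbitrary choice of at most $d$ rows of $\Gamma_k$. The choice may depend on $A$, $\mathbf x_\star$ and the past. The *halving time* $T$ of a method is the least $k$ such that $\mathbb E\|\mathbf e_k\|^2\le\frac14\|\mathbf e_0\|^2$ for all $\mathbf x_0$ and $\mathbf x_\star$.

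We need only the following facts about the other methods.

- RK selects row $j$ with probability $w_j$. GTRK adds a second row, drawn from the remaining ones with probabilities proportional to the weights.
- TRK selects the ordered pair $(i,j)$ with probability proportional to $\|\mathbf a_i\|^2\|\mathbf a_j\|^2-|\mathbf a_i\mathbf a_j^*|^2$. TRKS does so within a simple random sample containing a fixed fraction of the rows.
- The normalized residual of the row used by GRK is at least $2^{-1/2}$ times the largest one. Those of the rows used by TGRK are at least half the second largest one.

By Chernoff and union bounds, w.h.p.
$$\text{every arc of length }\log n\text{ contains at most }C\log n\text{ nodes},\qquad \max_j nw_j\le C\log n.\tag{2.3}$$
We work on this event. Since $\|p'\|_{L^2}\le\pi\|p\|_{L^2}$, we have $\sum_l\max_{[l,l+1]}|p_{\mathbf e}|^2\le C\|\mathbf e\|^2$. Hence
$$\sum_j|p_{\mathbf e}(\xi_j)|^2\le C\log n\,\|\mathbf e\|^2,\qquad\|A\|_2^2\le C\log^2n,\qquad\|A\|_F^2=n.\tag{2.4}$$

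Finally, let $K\subset\mathbb R\setminus\{0\}$ be a finite union of nondegenerate closed intervals whose complement in $\mathbb R$ is bounded. Let $G(z,y)$ be the Green function of $\mathbb C\setminus K$, extended by zero, and put $G(z)=G(z,0)$. Then $G(z)\to0$ at infinity, and
$$G(z)=\int_K\log|1-t/z|\,d\omega(t),\tag{2.5}$$
where $\omega$ is harmonic measure at $0$. This is the usual formula in terms of the equilibrium measure [19], after the inversion $z\mapsto1/z$. We write $\mathcal B_\tau$ for the entire functions of exponential type at most $\pi\tau$ that are bounded on $\mathbb R$.

## 3. Iteration counts of multi-row Kaczmarz methods

We first prove a local sampling inequality and derive the convergence rate of Algorithm 2.1 from it. We then prove the matching lower bound, specialize to one and two rows, and treat blocks of logarithmic size.

### 3.1. A local sampling inequality

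For $l\in\mathbb Z$ let $I_l=[l^3,(l+1)^3)$, so that $|I_l|\ge\max\{1,l^2\}$. Let $G_l$ be the mean of $G$ over $I_l$, and let $V=\int_{\mathbb R}G$.

**Lemma 3.1.** *Let every component of $K$ have length at least $\delta\in(0,1)$.*

*(i) For every $\vartheta>0$, $\ \int_{\mathbb R}(1-e^{-\vartheta G})\ge\vartheta h(\vartheta)V$.*

*(ii) Let $(x_j)$ be $\delta$-separated real points, $N_l$ of which lie in $I_l$, and let $y_j\in[x_j-\delta,x_j+\delta]$. With $C$ depending only on $\delta$,*
$$\sum_jG(y_j)\ge\sum_lN_lG_l-C(1+V)^{3/4},\qquad\sup_lG_l\le C(1+V)^{3/4}.$$

*Proof.* In the upper half-plane, $G$ is the Poisson integral of its boundary values. Therefore
$$\pi yG(iy)\uparrow V\qquad(y\to\infty).\tag{3.1}$$

(i) Put $\Phi(\sigma)=1-e^{-\vartheta\sigma}$, $\varphi=\pi\omega((-\infty,0))\in(0,\pi)$, and
$$W(z)=i\varphi+\int\operatorname{Log}(1-t/z)\,d\omega(t),\qquad\operatorname{Im}z>0.$$
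The argument of $1-t/z$ lies in $(0,\pi)$ for $t>0$ and in $(-\pi,0)$ for $t<0$. Hence $\operatorname{Re}W=G>0$ and $0<\operatorname{Im}W<\pi$. Also $W(iy)\to i\varphi$.

Let $\Psi$ be the bounded harmonic function on the strip $0<\operatorname{Im}\zeta<\pi$ with boundary values $\operatorname{sgn}(\sigma)\Phi(|\sigma|)$, where $\sigma=\operatorname{Re}\zeta$. It vanishes for $\sigma=0$. Since $\Phi(\sigma)$ is superharmonic, $\Psi\le\Phi(\sigma)$ for $\sigma>0$. Thus $\Psi\circ W$ is bounded and harmonic, with boundary values at most $\Phi(G)$, and
$$\pi y\,\Psi(W(iy))\le\int_{\mathbb R}\Phi(G).$$
By (3.1), the left side tends to $V\,\partial_\sigma\Psi(i\varphi)$.

The function $\partial_\sigma\Psi$ is the harmonic extension of $\vartheta e^{-\vartheta|\sigma|}$. Map the strip to the half-plane by $e^\zeta$. For $0<y<1$, the boundary set $\{e^{-|\sigma|}\le y\}$ has harmonic measure at $i\varphi$ equal to
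$$\frac2\pi\arctan\frac{2y\sin\varphi}{1-y^2}\le\frac4\pi\arctan y .$$
By stochastic comparison, $\partial_\sigma\Psi(i\varphi)\ge\vartheta h(\vartheta)$.

(ii) By (2.5), $G(iy)\ge\frac12\log2\cdot\omega(|t|>y)$. So (3.1) gives $\omega(|t|>y)\le V/y$, and hence $\int|t|^{3/4}d\omega\le4V^{3/4}$.

Set $\widetilde G(x)=G(x+i)$ and $\chi(x)=\frac12\log(1+x^{-2})$. Then $\widetilde G-G=\chi*\omega-\chi$, so
$$\int_{\mathbb R}|\widetilde G-G|\le2\pi.\tag{3.2}$$
Differentiating (2.5), we obtain
$$\int(1+|x|)^{2/3}|\widetilde G'(x)|\,dx\le\iint\frac{(1+|x|)^{2/3}|t|}{|x+i|\,|x+i-t|}\,dx\,d\omega(t)\le C(1+V)^{3/4},\tag{3.3}$$
because the inner integral is at most $C(1+|t|)^{2/3}\log(2+|t|)$. Together, (3.2) and (3.3) give the bound on $\sup G_l$.

We have $N_l\le C|I_l|$, and $|I_l|\le C(1+|x|)^{2/3}$ for $x$ within distance one of $I_l$. Thus (3.2) and (3.3) also give
$$\sum_j\widetilde G(y_j)\ge\sum_lN_lG_l-C(1+V)^{3/4}.$$

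It remains to show that $\sum_j(\widetilde G-G)(y_j)\le C$. If $\operatorname{dist}(y_j,K)\ge\delta$, the $j$th term is at most $C\int(1+|y_j-t|^2)^{-1}d\omega(t)$, and these bounds have a bounded sum. Otherwise $K\cap[y_j-2,y_j+2]$ contains an interval of length $\delta$. Since $G=0$ there, Harnack's inequality gives
$$\widetilde G(y_j)\le C\int_{y_j-2}^{y_j+2}|\widetilde G-G|.$$
These bounds have a bounded sum by (3.2). ∎

**Lemma 3.2.** *Let $0<\gamma<\theta$. There are $\alpha'<\alpha$, $\tau>1$ and an integer $Q\ge2$ with the following property. Call the intervals $[v/Q,(v+1)/Q-Q^{-2}]$, $v\in\mathbb Z$, sites. For a Poisson process $\Pi$ of intensity $\alpha'$ on $\mathbb R$, there is a function $Y=Y(\Pi)\ge1$ with $\mathbb EY^\gamma<\infty$ such that*
$$|f(0)|\le Y\sup_X|f|$$
*whenever $f\in\mathcal B_\tau$ tends to zero at $\pm\infty$ and $X\subset\mathbb R$ meets all but at most one of the sites met by $\Pi$.*

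*Proof.* Fix $\vartheta\in(\gamma,\theta)$, so that $\alpha h(\vartheta)>1$. Each site meets $\Pi$ with probability $a/Q$, where $a\to\alpha'$ as $Q\to\infty$. Choose the parameters so that $a\,h(\vartheta)>\tau$, and put $\delta=Q^{-2}$.

*Step 1: the random constant.* Let $N_l$ count the sites in $I_l$ that meet $\Pi$, and set
$$D_l=\sup_{\lambda\ge0}\big\{a|I_l|(1-e^{-\lambda})-\lambda N_l\big\}\ge0 .\tag{3.4}$$
We have $\mathbb Ee^{-\lambda N_l}\le\exp(-a|I_l|(1-e^{-\lambda}))$, and $D_l$ is a nonincreasing function of $N_l$. Chernoff's bound therefore gives $\mathbb P(D_l>u)\le e^{-u}$. The $D_l$ are independent, and $\mathbb Ee^{\gamma D_l/\vartheta}\le(1-\gamma/\vartheta)^{-1}$. For a large constant $B$, summing over $k$ shows that
$$Z=\sup_{k\ge1}\Big(\sum_{|l|\le k}D_l-Bk\Big)_+\qquad\text{satisfies}\qquad\mathbb Ee^{\gamma Z/\vartheta}<\infty .$$
We show that $Y=e^{(Z+C)/\vartheta}$ works.

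*Step 2: an extremal function.* Keep exactly one point $x_j$ of $X$ in each site met by both $X$ and $\Pi$. These points are $\delta$-separated. By homogeneity we may assume $|f|\le1$ on $X$ and $|f(0)|>1$. Choose $t_0$ such that $|f|\le1$ on $E=X\cup\{|x|\ge t_0\}$.

Among the functions $F\in\mathcal B_\tau$ that are real on $\mathbb R$ and satisfy $|F|\le1$ on $E$, choose one that maximizes $F(0)$. It exists because the Phragmén–Lindelöf bound $\log|F(z)|\le\pi\tau|\operatorname{Im}\sqrt{z^2-t_0^2}|$ makes the family compact. Taking the real part of a rotation of $f$ shows that $F(0)\ge|f(0)|$.

All zeros of $F$ are real. Indeed, if $w$ were a nonreal zero, then for small $\epsilon>0$
$$F(z)\Big(1-\frac{\epsilon z^2}{(z-w)(z-\bar w)}\Big)$$
would lie in $\mathcal B_\tau$, have the same value at $0$, and have supremum less than one on $E$.

By Hadamard's factorization, $\log|F|$ is therefore strictly concave between zeros. So every bounded component of $\{x\in\mathbb R:|F(x)|\le1\}$ contains a zero.

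Let $K$ be the union of the components of length at least $\delta$. If $x_j\in K$, put $y_j=x_j$. Otherwise let $y_j$ be a zero in the component of $x_j$. These zeros are distinct, by separation. The function
$$\log|F(z)|-\pi\tau|\operatorname{Im}z|+\sum_jG(z,y_j)-\tau\int_{\mathbb R}G(z,x)\,dx$$
is subharmonic and bounded above on $\mathbb C\setminus K$, and it is nonpositive on $K$. The maximum principle and Lemma 3.1(ii) give
$$L:=\log F(0)\le\tau V-\sum_jG(y_j)\le\tau V-\sum_lN_lG_l+C(1+V)^{3/4}.\tag{3.5}$$
The bound on $\sup G_l$ accounts for the possibly missing site.

*Step 3: comparison.* If $\vartheta L\le Z$, we are done. Otherwise $Z\le\vartheta\tau V$ by (3.5). Let $k=\lceil(1+V)^{3/4}\rceil$.

For $|l|\le k$, taking $\lambda=\vartheta G_l$ in (3.4) gives
$$\vartheta N_lG_l\ge a|I_l|(1-e^{-\vartheta G_l})-D_l.$$

For $|l|>k$, we have $D_l\le Z+B|l|\le C|l|^{4/3}$. Taking $\lambda=|l|^{-1/3}$ gives $N_l\ge|I_l|(a-C|l|^{-1/3})$, and so
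$$\vartheta N_lG_l\ge a|I_l|(1-e^{-\vartheta G_l})-C(1+V)^{-1/4}|I_l|G_l .$$

Sum over $l$, and apply Jensen's inequality and Lemma 3.1(i):
$$\vartheta\sum_lN_lG_l\ge a\vartheta h(\vartheta)V-Z-C(1+V)^{3/4}.$$
By (3.5),
$$\vartheta L\le Z-\vartheta\big(ah(\vartheta)-\tau\big)V+C(1+V)^{3/4}\le Z+C.\qquad∎$$

We now regard the sites as arcs of $\mathbb R/n\mathbb Z$. Call a set $J$ of row indices *representative* if all but at most one of the sites containing a node contain some $\xi_j$ with $j\in J$. Put $\eta=\pi(\tau-1)$ and $\psi_q(x)=\min\{1,q/(\eta x)\}^q$.

**Proposition 3.3.** *Let $0<\gamma<\theta$. W.h.p. there are $Y_1,\dots,Y_n\ge1$ with $\sum_lY_l^\gamma\le Cn$ such that, for all $\mathbf e$, all representative $J$ and all integers $q\ge1$,*
$$|p_{\mathbf e}(l)|\le Y_l\max\Big\{\max_{j\in J}|p_{\mathbf e}(\xi_j)|\,\psi_q(|\xi_j-l|_n),\ \|\mathbf e\|\,\psi_q(n/5)\Big\}.\tag{3.6}$$
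*Moreover, for every $H\subset J$,*
$$\|\mathbf e\|^2\le C(n+n^{2/\gamma})\max_{j\in J\setminus H}|p_{\mathbf e}(\xi_j)|^2+Cn^{2/\gamma}\sum_{j\in H}|p_{\mathbf e}(\xi_j)|^2 .\tag{3.7}$$

*Proof.* Since $\alpha'<\alpha$, the nodes can be coupled with a Poisson process of intensity $\alpha'$ on the circle which they contain w.h.p. Cut the circle at $0$, and extend this process independently to a Poisson process $\Pi$ on $\mathbb R$. For integers $l\in[n/5,4n/5]$, put $Y_l=Y(\Pi-l)$. Treat the other $l$ in the same way, cutting at $r$. The ergodic theorem gives $\sum_lY_l^\gamma\le Cn$ w.h.p.

Apply Lemma 3.2 to
$$f(z)=p_{\mathbf e}(l+z)\Big(\frac{\sin(\eta z/q)}{\eta z/q}\Big)^q.$$
Take for $X$ the translates by $-l$ of the nodes indexed by $J$ and of the added Poisson points. The latter have modulus at least $n/5$. This proves (3.6).

We have $\max Y_l^2\le Cn^{2/\gamma}$ and $\sum Y_l^2\le C(n+n^{2/\gamma})$. Fix $q$ so large that $\psi_q(n/5)^2\sum Y_l^2\le\frac12$ for large $n$. Square (3.6), sum over $l$, and use $\sum_l\psi_q(|\xi_j-l|_n)^2\le C$ for $j\in H$. This gives (3.7). ∎

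### 3.2. The largest-residual rule

**Theorem 3.4.** *Let $0<\gamma<\theta$. W.h.p., for all $1\le d\le s\le m$ and all $\mathbf x_0$, Algorithm 2.1 satisfies*
$$\mathbb E\|\mathbf e_k\|^2\le(1-1/N)^k\|\mathbf e_0\|^2,\qquad N=C\min\{d,\log n\}\Big(\frac nd+\frac ms\,n^{2/\gamma}\Big).$$

*Proof.* Fix the current error $\mathbf e$. Let $H$ consist of the $M=\lfloor md/(2s)\rfloor+1$ rows with the largest normalized residuals, and let $\Sigma=\sum_{j\in H}|p_{\mathbf e}(\xi_j)|^2$. Apply (3.7) with all rows in $J$. The maximum there is at most $\Sigma/M$, so
$$\|\mathbf e\|^2\le C(n/M+n^{2/\gamma})\,\Sigma .$$

A row $j\in H$ is sampled with probability $s/m$. Given this, the expected number of sampled rows ranked above it is at most $(M-1)s/m\le d/2$. By Markov's inequality, $\mathbb P(j\in S)\ge s/(2m)$.

By (2.4), any $d$ normalized rows form a matrix of squared norm at most $\min\{d,C\log n\}$. Hence
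$$\mathbb E\|P_S\mathbf e\|^2\ge\frac{c}{\min\{d,\log n\}}\cdot\frac sm\,\Sigma\ge\frac{\|\mathbf e\|^2}{N},$$
where we used $M\ge md/(2s)$. Now apply (2.2) and iterate. ∎

### 3.3. A lower bound for all selection rules

We first construct a polynomial that is concentrated on a poorly sampled stretch. To handle blocks, we need to bound it at complex points as well.

**Lemma 3.5.** *For every $\varepsilon>0$ there are $c_1,\Delta>0$ such that, with $R=c_1\log n$, w.h.p. there are a unit vector $\mathbf v$ and a point $x^0$ with the following properties. The polynomial $p_{\mathbf v}$ vanishes at all nodes with $|\xi_j-x^0|_n<R$, and*
$$|p_{\mathbf v}(z)|\le n^{-1/\theta+\varepsilon}(1+|z-x^0|_n)^{-2}\tag{3.8}$$
*for all complex $z$ within distance $\Delta R$ of $\{x\in\mathbb R:|x-x^0|_n\ge R\}$.*

*Proof.* Choose $\alpha'>\alpha$ such that $\vartheta=\theta(\alpha')$ satisfies $1/\vartheta>1/\theta-\varepsilon/2$.

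*Step 1: a density of zeros.* Let $g(z,x)$ be the Green function of the complement of $E=\{x\in\mathbb R:|x|\ge1\}$. For $|x|<1$ we have $g(0,x)=\operatorname{arccosh}(1/|x|)$. Define
$$\nu(x)=\alpha'e^{-\vartheta g(0,x)},\qquad u(z)=\int_{-1}^1g(z,x)(1-\nu(x))\,dx .$$
The substitution $|x|=1/\cosh\sigma$ and the relation $\alpha'h(\vartheta)=1$ give
$$\int_{-1}^1\frac{1-\nu}{\sqrt{1-x^2}}\,dx=0,\qquad\int_{-1}^1g(0,x)\,dx=\pi,\qquad\int_{-1}^1(\alpha'-\nu)\,dx=\pi\vartheta .\tag{3.9}$$
The last two identities imply
$$\int_{-1}^1\Big(\nu\log\frac\nu{\alpha'}-\nu+\alpha'\Big)dx=\vartheta u(0).\tag{3.10}$$
In particular $u(0)>0$.

Harmonic measure at $x$ has density $\sqrt{1-x^2}/(\pi|t-x|\sqrt{t^2-1})$ on $E$. By (2.5), translated to $x$,
$$u(z)=\int_{\mathbb R}\log|z-t|\,(\mu(t)-1)\,dt,\qquad\int_{\mathbb R}(\mu-1)=0.$$
Here $\mu=\nu$ on $(-1,1)$, and for $|t|>1$,
$$\mu(t)-1=\frac{|t|}{\pi\sqrt{t^2-1}}\int_{-1}^1\frac{1-x^2}{t^2-x^2}\,(1-\nu(x))\frac{dx}{\sqrt{1-x^2}} .$$
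Both $(1-x^2)/(t^2-x^2)$ and $1-\nu(x)$ decrease in $|x|$. Chebyshev's integral inequality and (3.9) show that the right side is nonnegative, so $\mu\ge0$. Also $\mu\in L^{3/2}_{\rm loc}$, and $\mu-1=O(t^{-2})$ at infinity.

For large $\Lambda$, let $\mu_\Lambda=\mu$ on $[-\Lambda,\Lambda]$ and $\mu_\Lambda=1$ outside $[-2\Lambda,2\Lambda]$. In between, let it be the constant for which $\int(\mu_\Lambda-1)=0$. Let $u_\Lambda$ be the corresponding potential. The difference $\mu_\Lambda-\mu$ has integral zero, is supported in $|t|\ge\Lambda$, and is $O(t^{-2})$. Rescaling by $\Lambda$ shows that $u_\Lambda-u=O(1/\Lambda)$ uniformly on $\mathbb C$.

Both potentials are continuous and tend to zero at infinity, and $u=0$ on $E$. Given a small $\zeta>0$, we can therefore fix $\Lambda$ and $\Delta\le\zeta/(4\pi)$ such that
$$u_\Lambda(i\Delta)\ge u(0)-\zeta/2,\qquad u_\Lambda(w)\le\zeta/4\quad\text{if }\operatorname{dist}(w,E)\le\Delta\text{ or }|w|=4\Lambda.\tag{3.11}$$

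*Step 2: a stretch with this density.* Let $R=(1-\zeta)\log n/(\vartheta u(0))$. Couple the nodes with a Poisson process $\Pi'$ of intensity $\alpha'$ that contains them w.h.p.

Divide $(-1,1)$ into $\lceil\sqrt R\rceil$ equal intervals $D$. Call a window $x^0+(-R,R)$ *good* if each $x^0+RD$ contains exactly $\lfloor R\int_D\nu\rfloor$ points of $\Pi'$. By Stirling's formula, Jensen's inequality and (3.10), this has probability at least
$$\exp\big(-\vartheta u(0)R-O(\sqrt R\log R)\big)=n^{-1+\zeta-o(1)} .$$
There are $\lfloor n/(2R)\rfloor$ disjoint, hence independent, windows. So w.h.p. one of them is good. Translate it to $x^0=0$.

*Step 3: the polynomial.* Let $Z_0$ be the set of zeros of $\sin(2\pi rz/n)$ in $[-2\Lambda R,2\Lambda R]$. Form a set $Z_1$ of $|Z_0|-2$ points as follows. Take the points of $\Pi'$ in $(-R,R)$, and place the rest at equally spaced quantiles of $\mu_\Lambda(x/R)\,dx$ on $R\le|x|\le2\Lambda R$.

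The measures $R^{-1}\sum_y\delta_{y/R}$ for $Z_0$ and $Z_1$ converge weakly to $dx$ and $\mu_\Lambda\,dx$ on $[-2\Lambda,2\Lambda]$, uniformly over good configurations. Put
$$\ell(z)=\frac n{\pi R}\sin\frac{\pi z}n,\qquad f(z)=\sin\frac{2\pi rz}n\ \frac{\prod_{y\in Z_1}\ell(z-y)}{\prod_{y\in Z_0}\ell(z-y)} .$$
This is a trigonometric polynomial of degree $r-1$, and it vanishes at the nodes in the window.

Off the real axis,
$$R^{-1}\log|f(Rw)|\longrightarrow U(w):=\pi|\operatorname{Im}w|+u_\Lambda(w).$$
At $w=i\Delta$, (2.1) and (3.11) give $\|f\|_{L^2(0,n)}\ge e^{(u(0)-\zeta)R}$ for large $n$.

The subharmonic functions $R^{-1}\log|f(Rw)|$ are uniformly bounded above on $|w|=5\Lambda$, hence inside that circle. By dominated convergence, their excess over $U$ tends to zero in $L^1$ there. The sub-mean inequality on small discs and the continuity of $U$ now give
$$R^{-1}\log|f(Rw)|\le U(w)+o(1)\quad\text{uniformly for }|w|\le4\Lambda .$$

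On $|z|_n\ge4\Lambda R$, the function $\ell(z)^2f(z)/\sin(2\pi rz/n)$ is periodic, holomorphic and bounded. By the maximum principle and (3.11), its modulus is at most $e^{(\zeta/4+o(1))R}$. Also $|\ell(z)|\ge2|z|_n/(\pi R)$.

In both ranges, (3.11) yields $|f(z)|\le e^{\zeta R}(1+|z|_n)^{-2}$ on the region in the statement. Normalizing $f$ and taking $\zeta$ small proves (3.8). ∎

Small values at the nodes do not by themselves make $P_S\mathbf v$ small, since neighbouring rows can be nearly dependent. The next lemma deals with this. Call $S$ *$\kappa$-thin* if every arc of length $\log n$ contains at most $\kappa\log n$ of its nodes. The total size of $S$ may be large.

**Lemma 3.6.** *For every $\varepsilon>0$ there is $\kappa>0$ such that w.h.p. there are a unit vector $\mathbf v$ and a probability vector $(\rho_j)_{j\le m}$ with*
$$\|P_S\mathbf v\|\le n^{-1/\theta+\varepsilon}\sum_{j\in S}\rho_j\qquad\text{for every }\kappa\text{-thin }S .$$

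*Proof.* Take $\mathbf v$ from Lemma 3.5, with $\varepsilon/2$ in place of $\varepsilon$. If $\tilde p$ has degree at most $r$ and agrees with $p_{\mathbf v}$ at the nodes of $S$, then $\|P_S\mathbf v\|\le\|\tilde p\|_{L^2(0,n)}$. We construct such a $\tilde p$ with small norm.

*Step 1: a polynomial vanishing on $S$.* Let $b_0=\min\{\log n,\Delta R/3\}$, and divide the circle into equal cells of length $b\in[b_0/2,b_0]$. Let $N=\lceil\kappa\log n\rceil$. In each cell choose $N$ pairs of points, symmetric about its midpoint and including the nodes of $S$ in that cell. Repetitions are allowed. Let
$$B(z)=\beta\prod_y\sin\frac{\pi(z-y)}n,$$
where $y$ runs over all chosen points. Its degree is $Nn/b$, which is at most $r$ for small $\kappa$.

If every point were moved to its midpoint, the product would become a multiple of $B_0(z)=\sin^{2N}(\pi(z-c_0)/b)$, where $c_0$ is a midpoint. Choose $\beta$ so that this multiple is one. A pair $c\pm y$ contributes to $B/B_0$ the factor
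$$1-\frac{\sin^2(\pi y/n)}{\sin^2(\pi(z-c)/n)},$$
which differs from one by at most $\pi^2b^2/(16|z-c|_n^2)$. Summing over the pairs gives, with an absolute constant,
$$C^{-N}\le|B(z)|\le C^N\qquad\text{for }b\le|\operatorname{Im}z|\le2b .$$

For real $x$,
$$\log|B(x+ib)|-\log|B(x)|\le\tfrac12\sum_y\log\big(1+Cb^2/|x-y|_n^2\big).$$
The mean of the right side over a cell is at most $CN$. So each cell contains a point $x$ with $|B(x)|\ge C^{-N}$. The same bound holds on the vertical line through $x$, because $|B|$ increases with $|\operatorname{Im}z|$. These lines cut the strip $|\operatorname{Im}z|\le b$ into rectangles of width at most $2b$, and $|B|\ge C^{-N}$ on their boundaries.

*Step 2: interpolation.* Let $\mathcal C$ be the sum of the positively oriented boundaries of those rectangles that contain a node of $S$ with $|\xi_j-x^0|_n\ge R$. For $z$ outside them, define
$$\tilde p(z)=\frac{B(z)}{2\pi i}\int_{\mathcal C}\frac{p_{\mathbf v}(w)}{B(w)}\,\frac\pi n\cot\frac{\pi(z-w)}n\,dw .$$
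This is $B$ times the sum of the periodized principal parts of $p_{\mathbf v}/B$ at the enclosed zeros of $B$. It is therefore entire, periodic, and $O(|B|)$ as $\operatorname{Im}z\to\pm\infty$. Thus it is a trigonometric polynomial of degree at most $r$.

It equals $p_{\mathbf v}$ at the enclosed zeros of $B$ and vanishes at the others. Any node of $S$ that is not enclosed is a zero of $p_{\mathbf v}$. Hence $\tilde p=p_{\mathbf v}$ at all nodes of $S$.

On the line $\operatorname{Im}z=2b$, the cotangent kernel has $L^2$ norm at most $C$ over a period. Passing from that line to the real axis increases the norm of $\tilde p$ by a factor of at most $e^{4\pi N}$. Each point of $\mathcal C$ is within $3b\le\Delta R$ of a node of $S$ outside the window, so (3.8) applies. Therefore
$$\|\tilde p\|_{L^2(0,n)}\le C^N\int_{\mathcal C}|p_{\mathbf v}|\,|dw|\le C^Nb^3\,n^{-1/\theta+\varepsilon/2}\sum_{j\in S}(1+|\xi_j-x^0|_n)^{-2}.$$
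By (2.3), the last sum taken over all rows is at most $C\log n$. Normalize its terms to obtain $\rho_j$, and choose $\kappa$ so small that $C^N\le n^{\varepsilon/4}$ for large $n$. ∎

**Theorem 3.7.** *For every $\varepsilon>0$ there is $\kappa'>0$ such that w.h.p. the following hold.*

*(i) Every $(d,s)$-method has $T\ge cn/d$.*

*(ii) Every $(d,s)$-method with $d\le\kappa'\log n$ or $s\le\kappa'm$ has $T\ge(m/s)\,n^{2/\theta-\varepsilon}$.*

*Proof.* (i) Let $N=\lfloor cn\rfloor\le n/4$. The squared distance from a uniformly random unit vector in $\mathbb C^n$ to a fixed $N$-dimensional subspace has law $\mathrm{Beta}(n-N,N)$. By Hoeffding's inequality, it is at most $\frac12$ with probability
$$\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\ge n-N\big)\le e^{-n/8}.$$
For small $c$ we have $\binom mN\le e^{n/10}$. So some unit vector $\mathbf e_0$ has squared distance greater than $\frac12$ from every span of $N$ rows. Since $\mathbf e_0-\mathbf e_k$ lies in the span of at most $kd$ rows, $T>N/d$.

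(ii) Take $\kappa,\mathbf v,\rho$ from Lemma 3.6 with $\varepsilon/4$, and start from $\mathbf e_0=\mathbf v$. By (2.2), $\sum_k\|P_{S_k}\mathbf e_k\|^2\le1$. Hence
$$1-\|\mathbf e_T\|\le|\langle\mathbf e_0-\mathbf e_T,\mathbf v\rangle|\le\sum_{k<T}\|P_{S_k}\mathbf e_k\|\,\|P_{S_k}\mathbf v\|\le\Big(\sum_{k<T}\|P_{S_k}\mathbf v\|^2\Big)^{1/2}.$$
Since $\mathbb E\|\mathbf e_T\|\le\frac12$, it follows that
$$\sum_{k<T}\mathbb E\|P_{S_k}\mathbf v\|^2\ge\tfrac14 .\tag{3.12}$$
On the other hand, Lemma 3.6 gives
$$\mathbb E\|P_{S_k}\mathbf v\|^2\le n^{-2/\theta+\varepsilon/2}\max_j\mathbb P(j\in S_k)+\mathbb P(S_k\text{ is not }\kappa\text{-thin}).\tag{3.13}$$

The maximum is at most $s/m$. Take $\kappa'\le\kappa$. If $d\le\kappa'\log n$, the last probability is zero. If $s\le\kappa'm$, then (2.3) and a union bound over arcs and subsets show that $\Gamma_k$ fails to be $\kappa$-thin with probability at most
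$$n\,2^{C\log n}(\kappa')^{\kappa\log n}.$$
For small $\kappa'$ this is at most $n^{-2-2/\theta}$. The claim follows from (3.12) and (3.13). ∎

Theorems 3.4 and 3.7 together prove (1.3).

**Remark 3.1.** In the range of (1.3), using $d$ rows gives a $d$-fold speed-up, up to factors $n^{o(1)}$, until $d$ reaches $sn^{-2/\theta}$. Beyond that point, even projecting onto the whole sample does not improve the exponent.

### 3.4. One-dimensional and two-dimensional methods

We say that a method *has exponent* $a$ if $\log T/\log n\to a$ in probability.

**Theorem 3.8.**

*(i) RK, GTRK, TRK and TRKS have exponent $1+2/\theta$.*

*(ii) GRK, TGRK, SRK and TSRK have exponent $\max\{1,2/\theta\}$. So do SRKS and TSRKS when they sample a fixed fraction of the rows. No method using a bounded number of rows per iteration has a smaller exponent. If $\alpha>\alpha_c$, these six methods satisfy $cn\le T\le Cn$ w.h.p.*

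*(iii) For $s=\lceil n^\beta\rceil$ with $0<\beta\le1$, SRKS and TSRKS have exponent $\max\{1,1+2/\theta-\beta\}$. If $\beta>2/\theta$, they satisfy $cn\le T\le Cn$ w.h.p.*

*Proof.* Except for the upper bounds for GRK and TGRK, parts (ii) and (iii) follow from Theorems 3.4 and 3.7 with $\gamma$ close to $\theta$.

For those two methods, apply (3.7) with $H=\emptyset$ and with $J$ omitting only the row of largest normalized residual. The second largest normalized residual then has square at least $c\|\mathbf e_k\|^2/(n+n^{2/\gamma})$. Each step of either method lowers $\|\mathbf e_k\|^2$ by at least a quarter of this amount.

For the upper bound in (i), note that the numbers $nw_j$ of the nodes in an occupied site add up to at least half its length. Let $J=H$ contain, from each occupied site, the node where $|p_{\mathbf e}|$ is smallest. Then (3.7) gives
$$\|\mathbf e\|^2\le Cn^{1+2/\gamma}\sum_jw_j|p_{\mathbf e}(\xi_j)|^2 .$$
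So it suffices that the first row selected is $j$ with probability at least $cw_j$. This is clear for RK and GTRK. For any set $\Gamma$ of rows,
$$\|\mathbf a_j\|^2\big(\|A_\Gamma\|_F^2-\|A\|_2^2\big)\le\sum_{i\in\Gamma}\big(\|\mathbf a_i\|^2\|\mathbf a_j\|^2-|\mathbf a_i\mathbf a_j^*|^2\big)\le\|\mathbf a_j\|^2\|A_\Gamma\|_F^2 .\tag{3.14}$$
With (2.4), this proves the claim for TRK. In TRKS each pair lies in the sample with probability at least $c$, and its selection probability is then at least what it is in TRK.

For the lower bound in (i), by (3.12) and (3.13) it suffices that $\mathbb P(j\in S_k)\le C\log n/n$. For RK, GTRK and TRK this follows from (2.3), (2.4) and (3.14). For TRKS, $\|A_\Gamma\|_F^2$ has mean at least $cn$ and variance at most $Cn\log n$. So it exceeds $cn/2$ except with probability $C\log n/n$, and (3.14) applies again. ∎

**Remark 3.2.** The gap between (i) and (ii) also appears for random signals. The methods in (i) use independent, identically distributed blocks, so $\mathbb E\mathbf e_k=(I-\mathbb EP_S)^k\mathbf e_0$. By (3.13), $\mathbb EP_S$ has an eigenvalue $\lambda\le n^{-1-2/\theta+\varepsilon}$. If $\mathbf e_0$ has a uniformly random direction, its component along the eigenvector exceeds $n^{-3/4}\|\mathbf e_0\|$ with probability tending to one. Then
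$$\mathbb E\|\mathbf e_k\|^2\ge n^{-3/2}(1-\lambda)^{2k}\|\mathbf e_0\|^2.$$
Reaching relative error $1/n$ therefore takes at least $n^{1+2/\theta-\varepsilon}$ iterations. The methods in (ii) need at most $n^{\max\{1,2/\theta\}+\varepsilon}$.

**Remark 3.3.** The entries of $AA^*$ are weighted values of the Dirichlet kernel. The residual can therefore be updated in $O(m)$ operations per row, and a greedy step has the same order of cost as a step of RK. If the sampled residuals are instead computed from scratch, Theorem 3.7(ii) shows that at least $n^{1+2/\theta-\varepsilon}$ of them are needed for bounded $d$, whatever the sample size.

### 3.5. Projections of logarithmic dimension

Below $\alpha_c$, a second row does not remove the superlinear growth. We now show that a logarithmic number of rows does.

**Algorithm 3.1** (consecutive rows). At each iteration, choose $j$ uniformly from $\{1,\dots,m\}$ and project onto the solution set of the equations $j,\dots,j+d-1$, with indices taken modulo $m$.

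**Theorem 3.9.** *For every $\alpha>1$ there is $C_0$ such that w.h.p., for all $C_0\log n\le d\le m$, Algorithm 3.1 satisfies*
$$\mathbb E\|\mathbf e_k\|^2\le\Big(1-\frac d{5m}\Big)^k\|\mathbf e_0\|^2 .$$
*If $\alpha<\alpha_c$, there is $c>0$ such that w.h.p. every method using at most $c\log n$ rows per iteration has $T\ge n^{1+c}$.*

*Proof.* The second statement is Theorem 3.7(ii) with $s=m$, since $\theta<2$.

For the first, fix $\gamma<\theta$ and take $q=\lceil C_1\log n\rceil$ so large that $e^{-q}\max_lY_l\le1/n$. Put $D=eq/\eta$, so that $\psi_q(x)\le e^{-q}$ for $x\ge D$.

Suppose that $S$ contains all nodes within distance $D$ of $l$. The polynomial of $(I-P_S)\mathbf e$ vanishes at these nodes. By (3.6), its modulus at $l$ is at most $\|\mathbf e\|/n$. Hence
$$|p_{P_S\mathbf e}(l)|^2\ge\tfrac12|p_{\mathbf e}(l)|^2-\|\mathbf e\|^2/n^2 .$$

By (2.3), there are at most $d/2$ such nodes when $C_0$ is large. They are consecutive, so the random block contains all of them with probability at least $d/(2m)$. Summing over $l$ gives
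$$\mathbb E\|P_S\mathbf e\|^2\ge\frac d{2m}\Big(\frac12-\frac1n\Big)\|\mathbf e\|^2\ge\frac d{5m}\|\mathbf e\|^2 .\qquad∎$$

By Theorem 3.7(i), the resulting halving time $O(n/d)$ is optimal up to a constant.

## 4. Numerical illustration

We ran no new experiments. Table 1 evaluates (1.2) and Theorem 3.8 at several values of $\theta$.

**Table 1.** Exponents of $n$.

| $\alpha$ | 1.611 | 2.266 | 3.660 | 6.615 | 9.664 |
|---|---|---|---|---|---|
| $\theta$ | 1/2 | 1 | 2 | 4 | 6 |
| RK, GTRK, TRK, TRKS | 5 | 3 | 2 | 3/2 | 4/3 |
| GRK, TGRK, SRK, TSRK | 4 | 2 | 1 | 1 | 1 |
| Smallest sample with the greedy exponent | 1 | 1 | 1 | 1/2 | 1/3 |

The first example of [1] has $m/n\approx10$, so $\theta\approx6.2$. It lies well above the transition, and a sample of about $n^{0.33}$ rows is asymptotically enough. Table 2 divides the iteration counts reported there by $n$.

**Table 2.** Iterations per unknown, computed from [1].

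| $n$ | 101 | 201 | 301 | 401 |
|---|---|---|---|---|
| SRK | 5.11 | 5.25 | 5.25 | 5.32 |
| TSRK | 4.03 | 3.85 | 3.69 | 3.58 |
| TSRKS, $s=m/100$ | 5.34 | 4.12 | 3.75 | 3.60 |
| GTRK | 12.48 | 12.64 | 13.30 | 13.20 |

The greedy counts are close to proportional to $n$, and small samples lose little. Both observations agree with Theorem 3.8.

These sizes are too small to test the exponent of about $1.32$ for GTRK. The largest gap between the nodes $\xi_j$ is roughly $(\log m)/\alpha$, which is still below the Nyquist spacing of one. Experiments with $\alpha$ between $2$ and $4$ would be more informative.

## 5. Conclusions

For random band-limited sampling at a fixed oversampling ratio, we have obtained the following results.

- Formula (1.3) gives the optimal iteration count in terms of the sample size and the number of rows. Choosing the largest residuals attains it.
- Greedy selection improves on norm sampling and two-row volume sampling by the factor $n^{\min\{1,2/\theta\}+o(1)}$. The same power of $n$ is the sample size needed to retain this gain.
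- One-row and two-row greedy methods have linear iteration counts above $\alpha_c=\pi/(4-\pi)$. Below it, no rule of bounded dimension does, and the dimension required is of order $\log n$.

The results assume exact arithmetic, and the lower bounds for adaptive rules concern the worst initial error. We have not determined the factor $n^{o(1)}$ in (1.3), the constant speed-up of two rows over one, or the critical constant in front of $\log n$.
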